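# When Lags Replace Covariates: The Long-Run Bias of Iterated Surrogate Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longitudinal surrogate framework predicts the effect of a long-term treatment from a short experiment, under assumptions that hold conditionally on user covariates. Its main implementation omits the covariates, conditions on every observed week instead, and iterates the fitted rule. We ask whether these lags replace the covariates as the experiment length $T_E$ grows. Working with infinitely many users, we show that they do at horizons $T=o(T_E^2)$ and can fail from $T\asymp T_E^2$ onward. For smooth, log-concave families of positive finite-state Markov chains, the nonparametric estimator evaluates the outcome in a population whose user types diffuse in the Fisher metric, with a drift set by the first weeks of treatment. For the linear estimator, under exponential decay of transients and autocovariances and for bounded $T/T_E^2$, the bias follows an explicit differential equation. In examples, a vanished novelty effect is reported as a permanent loss, and an effect is reported on an outcome that the treatment never changes. Discarding the first weeks reduces the limiting bias geometrically.

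## 1. Introduction

Online platforms run experiments for weeks and keep the winning treatments for years. The two time scales can give different answers, because users react to novelty and learn gradually (Hohnhold et al. 2015, Sadeghi et al. 2021). Huang et al. (2023) address this by learning how surrogate outcomes evolve during the experiment and applying the learned rule repeatedly.

Their identification theorems condition on covariates $X_i$, but their main estimates use none. They treat the whole observed history as the surrogate, regress week $T_E$ on weeks $1,\dots,T_E-1$ across users, and slide the fitted rule forward. This is appealing, since a long history reveals what kind of user one is facing. Their simulations also indicate that longer experiments soften the effect of omitted surrogates.

We ask what this procedure converges to when the framework is correct given a user type that nobody observes. We let the number of users tend to infinity first, so all the errors we describe are biases.

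The answer depends on $s=\lim T/T_E^2$. Under the regularity conditions of Section 2.3, the bias vanishes when $s=0$. When $s>0$ it converges to an explicit limit, which need not be zero. Theorem 1 gives this limit for the nonparametric estimator on a finite state space, including its extrapolated steady state. Theorem 2 gives it for the linear estimator when $s$ is finite. Under the same conditions, simply carrying the last observed week forward is consistent. For scale, $T/T_E^2$ lies between $0.2$ and $1.75$ in the main comparisons of Huang et al., although we make no claim about their data.

The cause is a mismatch in time. The fitted rule has learned that the oldest entries of its window come from the start of treatment, and it corrects them accordingly. Once the window moves, it applies this correction to ordinary weeks. Each step is wrong by only $O(1/T_E)$, but the rule remembers an error for about $T_E^2$ steps, spread over a window of $T_E$ entries. These errors add up to a bias of order one.

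Our work belongs to the literature on surrogates (Athey et al. 2019). The closest study is Tran et al. (2024), who extrapolate from an observed Markov state and show by simulation that a hidden state can cause severe bias. For a fixed number of lags, it is well known that heterogeneity biases pooled dynamic regressions (Pesaran and Smith 1995) and that initial conditions matter (Blundell and Bond 1998). Somalwar et al. (2026) compare iterated and direct prediction for a single misspecified linear system. In our setting the lags grow until they reveal the type, and the one-step error tends to zero. We know of no earlier result showing that a bias survives in this limit, or computing it.

Our proofs draw on several existing ideas. For stationary Beta–Bernoulli users, the sliding rule is the finite-memory Pólya urn of Alajaji and Fuja (1994); see also Singh et al. (2020). A slowdown by the square of a delay also appears in the seed-bank models of Kaj et al. (2001). We use the entropy production method of Guo et al. (1988), perturbed test functions (Kushner 1984), and, in Lemma 1, the sufficiency property of the Rasch (1960) model.

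## 2. Lagged Surrogates with Unobserved Types

### 2.1. Problem Setup

Each arm is fitted separately, so we describe one arm. A user has surrogates $S_1,S_2,\dots$, which include the primary outcome. The experimenter knows the joint distribution of $S_1,\dots,S_{T_E}$. We write $n=T_E-1$ for the number of lags.

**Definition 1 (Lagged Longitudinal Estimator).** Let the surrogates take finitely many values, and let the primary outcome be $f(S_t)$. Put
$$\hat p(y\mid w)=\Pr(S_{n+1}=y\mid S_{1:n}=w).$$
Draw $x_{1:n}$ from the distribution of $S_{1:n}$, and then draw $x_{t+n}$ from $\hat p(\cdot\mid x_{t:t+n-1})$ for $t=1,2,\dots$. The estimate of $m_T=\mathbb Ef(S_T)$ is $\hat m_T=\mathbb Ef(x_T)$.

**Definition 2 (Lagged Linear Estimator).** Let $S_t\in\mathbb R^D$ and $m_t=\mathbb ES_t$. Let $\phi_1,\dots,\phi_n$ be the slopes in the least squares regression of $S_{n+1}$ on a constant and $S_1,\dots,S_n$. Set $\hat m_t=m_t$ for $t\le n$, and
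$$\hat m_{t+n+1}=m_{n+1}+\sum_{j=1}^n\phi_j(\hat m_{t+j}-m_j),\qquad t\ge0 .$$

Definition 2 is the empirical strategy of Huang et al. (2023, Section 4.1.2). Definition 1 applies their nonparametric identification formula to the same stacked surrogates.

The estimated effect $\hat\tau_T$ is the difference between the two arms. If the control arm is stationary, both estimators are exact on it. The bias of $\hat\tau_T$ is then the bias in the treated arm.

### 2.2. A Special Case

We begin with two cases that can be solved at every experiment length. The subscript $\infty$ denotes the limit $T\to\infty$ with $T_E$ fixed.

**Lemma 1.**

*(a) Given a type $\theta\in(0,1)$ with nondegenerate distribution $\pi$, let the outcomes be independent and binary. Under control the success probability is $\theta$. Treatment multiplies the odds in week $t$ by $e^{\eta_t}$, where the $\eta_t$ are nonnegative, not all zero, and vanish for $t>\ell$. For every $T_E>\ell$, the longitudinal estimator gives*
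$$\hat\tau_\infty=\int\theta\,d\pi^*-\int\theta\,d\pi<0,\qquad d\pi^*\propto\frac{d\pi(\theta)}{\prod_{t\le\ell}(1-\theta+\theta e^{\eta_t})}.$$

*(b) Let $S_t=m_\infty+\delta_t+U+\xi_t$ be scalar with $\delta_t\to0$. Here $U$ is a centered user effect with variance $V$, and $\xi$ is white noise with variance $\Sigma>0$, uncorrelated with $U$. The linear estimator gives*
$$\hat m_\infty-m_\infty=\Big(1+\frac{nV}{\Sigma}\Big)\delta_{n+1}-\frac V\Sigma\sum_{t\le n}\delta_t .$$

In (a), the treatment never hurts anyone, yet the estimator reports a permanent loss that does not depend on $T_E$. Suppose $\pi$ is uniform and the odds double in week one only. The true effect is $0.114$ in that week and zero afterward, while $\hat\tau_\infty=(1-\log2)/\log2-1/2\approx-0.057$.

In (b), suppose the transient has ended before week $T_E$. The bias is then minus the area under the transient, multiplied by the ratio of between-user to within-user variance.

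### 2.3. Assumptions and Limit Theorems

#### 2.3.1. Longitudinal surrogate model.

**Assumption 1 (Smooth Types).** The type $\theta$ has a smooth, strictly positive density $\pi$ on a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior and smooth boundary. For $k=1$, $\Theta$ is an interval.

**Assumption 2 (Markov Dynamics Given the Type).** The state space is finite. For a fixed $\ell\ge1$ and given $\theta$, the block $S_{1:\ell}$ has distribution $\nu_\theta$. From then on, $S_t$ is a Markov chain with transition matrix $P_\theta$. Both $\nu_\theta$ and $P_\theta$ are strictly positive and smooth in $\theta$.

With $\ell=1$, Assumption 2 expresses surrogacy and comparability given $X_i=\theta$, in the form used in the proofs of Huang et al.: the current state screens off the past, and transitions do not depend on time. A larger $\ell$ also allows a novelty period.

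**Assumption 3 (Log-Concavity).** Each function $\theta\mapsto\log P_\theta(x,y)$ is concave. Their sum over $(x,y)$ has a negative definite Hessian throughout $\Theta$.

Assumption 3 covers identified affine families and identified multinomial logit families.

Let $\rho_\theta$ be the stationary distribution of $P_\theta$, and let $Q_\theta$ be the distribution of the stationary chain. Write $\sigma_\theta(x,y)=\nabla\log P_\theta(x,y)$ for the score. The long-run outcome and the Fisher information of a type are
$$\bar f(\theta)=\sum_x\rho_\theta(x)f(x),\qquad I(\theta)=\sum_{x,y}Q_\theta(x,y)\,\sigma_\theta(x,y)\sigma_\theta(x,y)^\top .$$
The true mean $m_T$ converges geometrically to $\int\bar f\,d\pi$.

**Definition 3 (Onset Field).** The onset field is
$$F(\theta)=\sum_{z_{1:\ell}}Q_\theta(z_{1:\ell})\,\nabla\log\nu_\theta(z_{1:\ell}).$$

Intuitively, $F$ is the direction in which an observer is misled about the type when ordinary weeks are mistaken for the first weeks of treatment. It vanishes if users start in their stationary distribution, or if $\nu_\theta$ does not depend on $\theta$.

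Let $(\theta_s)_{s\ge0}$ be the reflected diffusion on $\Theta$ with $\theta_0\sim\pi$ and generator
$$\mathcal Ag=\frac2\pi\operatorname{div}\big(\pi I^{-1}\nabla g\big)+2F^\top I^{-1}\nabla g .\tag{1}$$
The boundary condition is that $I^{-1}\nabla g$ is tangent to $\partial\Theta$; for $k=1$, it vanishes at the endpoints. Let $\pi^*$ be the unique invariant distribution.

**Theorem 1 (Longitudinal Surrogate Model).** *Suppose Assumptions 1–3 hold, and let $T_E\to\infty$.*

*(i) If $T>T_E$ and $T/T_E^2\to s\in[0,\infty)$, then $\hat m_T\to\mathbb E\bar f(\theta_s)$.*

*(ii) If $T/T_E^2\to\infty$, then $T^{-1}\sum_{t\le T}\hat m_t\to\int\bar f\,d\pi^*$. Moreover, $\hat m_\infty\to\int\bar f\,d\pi^*$.*

*If $F=\nabla\Phi$, as is always the case for $k=1$, then $d\pi^*\propto e^{\Phi}d\pi$.*

Theorem 1 says that the estimator learns the long-run behavior of each type correctly but averages over the wrong population. The first term in (1) arises because a finite window gradually forgets the type. It preserves $\pi$ and causes no bias by itself. The second term moves the population.

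#### 2.3.2. Linear surrogate model.

The linear estimator depends only on second moments, so we need neither a finite state space nor the Markov property.

**Assumption 4 (User Effects and Short Memory).** We have $S_t=m_t+L_tU+\xi_t$, where $U\in\mathbb R^k$ is centered with covariance $V\succ0$. The process $\xi$ is centered and uncorrelated with $U$, and its covariance $K=(K_{jt})_{j,t\ge1}$ satisfies $K\succeq c\,\mathrm{Id}$ for some $c>0$. There are a number $\beta<1$, a vector $m_\infty$, a matrix $L_\infty$ of rank $k$, and matrices $\Gamma_h$ such that
$$|m_t-m_\infty|+|L_t-L_\infty|\le C\beta^t,\qquad |K_{jt}|\le C\beta^{|j-t|},\qquad |K_{jt}-\Gamma_{j-t}|\le C\beta^{\max(j,t)} .$$

Assumptions 1–2 imply Assumption 4 if the states affinely span $\mathbb R^D$ and the stationary mean is not the same for all types (Appendix A.4).

Put $\delta_t=m_t-m_\infty$, $\Sigma=\sum_h\Gamma_h$ and $\mathcal I=L_\infty^\top\Sigma^{-1}L_\infty$. Define
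$$A=\sum_{j,t}L_j^\top(K^{-1})_{jt}\,\delta_t,\qquad B=\sum_{j,t}L_j^\top(K^{-1})_{jt}(L_t-L_\infty).$$
Thus $A$ is a weighted area under the transient in the mean. The matrix $B$ is the same quantity for the transient in the differences between users.

**Theorem 2 (Linear Surrogate Model).** *Suppose Assumption 4 holds, and let $u$ solve*
$$\dot u=-2\,\mathcal I^{-1}\big[A+(V^{-1}+B)u\big],\qquad u(0)=0.\tag{2}$$
*For every fixed $s_0<\infty$,*
$$\max_{T_E<T\le s_0n^2}\big|\hat m_T-m_T-L_\infty u(T/n^2)\big|=O(n^{-1/2}).$$

## 3. Consequences for Estimation

### 3.1. Direction of the Bias

**Corollary 1.** *Let $k=1$.*

*(a) In Theorem 1, suppose $\bar f$ is strictly increasing, and $F$ has one sign and is not identically zero. Then the limiting bias has that sign for every $s>0$ and in the steady state.*

*(b) In Theorem 2, $u(s)$ has the sign of $-A$ for every $s>0$.*

For a binary outcome with $\ell=1$, we have
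$$F=\big(\rho_\theta(1)-\nu_\theta(1)\big)\,\partial_\theta\operatorname{logit}\nu_\theta(1).$$
Suppose both probabilities have positive derivative in $\theta$. If week one overshoots the long-run level for all types, the estimate is too low. If it undershoots, the estimate is too high.

### 3.2. An Effect on an Untouched Outcome

Let $S_t=(Y_t,Z_t)\in\{0,1\}^2$, and let the type satisfy Assumption 1 on an interval inside $(0,1)$. Given $\theta$, the primary outcomes $Y_t$ are independent Bernoulli$(\theta)$ in both arms, and independent of $Z$. The second surrogate starts from $Z_0\sim\text{Bernoulli}(\theta)$ and follows
$$\Pr(Z_{t+1}=1\mid Z_t)=\lambda Z_t+(1-\lambda)(\theta+\Delta W).$$
Here $W$ is the treatment indicator, $0<\lambda<1$, $\Delta\neq0$, and $\Theta+\Delta\subset(0,1)$.

Given $\theta$, this process is Markov, time-homogeneous and linear. It therefore meets all three requirements of Huang et al. with $X_i=\theta$. The treatment has no effect on $Y$ for any user in any week.

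Write $\nu=\theta+(1-\lambda)\Delta$. In the treated arm,
$$F=\frac{\lambda\Delta}{\nu(1-\nu)},\qquad A=-\frac{\lambda\Delta}{\mathbb E[\nu(1-\nu)]},\qquad B=0 .$$
To compute $A$, note that $\delta$ is a multiple of the column of $K$ belonging to $Z_1$. By Corollary 1, both estimators report an effect on $Y$ with the sign of $\Delta$ at every $s>0$. For the linear estimator, this effect approaches $\lambda\Delta\operatorname{Var}(\theta)/\mathbb E[\nu(1-\nu)]$ as $s\to\infty$.

Now let the treatment also shift the probability of $Y_t=1$ by a small constant whose sign is opposite to that of $\Delta$. The limits at a fixed $s>0$ are continuous in this constant. Both estimators therefore report the wrong sign, although the true effect is the same for every user and every week.

### 3.3. Explosive Extrapolation of Stable Users

Let $S_{t+1}=\lambda S_t+(1-\lambda)\mu W+\varepsilon_{t+1}$, with $0<\lambda<1$ and i.i.d. centered noise. The user's long-run effect $\mu$ has nonzero mean and variance $V$. It is independent of the noise and of $S_0$, which is stationary under control with variance $K_0>0$.

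The same computation gives $B=-\lambda(1-\lambda)/K_0$ and $A=B\,\mathbb E\mu$. If $\lambda(1-\lambda)V>K_0$, the solution of (2) grows exponentially in $s$, even though every user follows a stable autoregression.

### 3.4. A Practical Guideline

The bias comes from the oldest lags, which suggests dropping them.

**Corollary 2.** *Under the assumptions of either theorem, fit the corresponding estimator on weeks $b+1,\dots,T_E$ only, with $b$ fixed. There are constants $C$ and $\gamma<1$ such that, for all sufficiently large $b$, the limiting bias is at most $C\gamma^b$, uniformly in $s$. For the longitudinal estimator this includes the steady state.*

## 4. Conclusions and Future Research

A long history identifies the type, but sliding a rule fitted to that history need not preserve the population of types. The resulting bias appears at horizons of order $T_E^2$. It is determined by the onset of treatment, and lengthening the experiment only postpones it.

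Our analysis leaves three questions open. First, we ignore sampling error, which matters for choosing $b$ and is severe for the nonparametric estimator. Second, when $T/T_E^2\to\infty$, Theorem 1 covers time averages and the steady state rather than each individual horizon, and Theorem 2 does not apply. Third, our assumptions exclude long memory and absorbing states such as permanent churn.

## References

Alajaji F, Fuja T (1994) A communication channel modeled on contagion. *IEEE Trans. Inform. Theory* 40.

Athey S, Chetty R, Imbens G, Kang H (2019) The surrogate index. NBER Working Paper 26463.

Blundell R, Bond S (1998) Initial conditions and moment restrictions in dynamic panel data models. *J. Econometrics* 87.

Brascamp H, Lieb E (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Guo M, Papanicolaou G, Varadhan S (1988) Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* 118.

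Hohnhold H, O'Brien D, Tang D (2015) Focusing on the long-term. *Proc. KDD*.

Huang S, Wang C, Yuan Y, Zhao J, Zhang J (2023) Estimating effects of long-term treatments. arXiv:2308.08152.

Jaffard S (1990) Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7.

Kaj I, Krone S, Lascoux M (2001) Coalescent theory for seed bank models. *J. Appl. Probab.* 38.

Kushner H (1984) *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Pesaran M, Smith R (1995) Estimating long-run relationships from dynamic heterogeneous panels. *J. Econometrics* 68.

Rasch G (1960) *Probabilistic Models for Some Intelligence and Attainment Tests*.

Sadeghi S, et al. (2021) Novelty and primacy: A long-term estimator for online experiments. arXiv:2102.12893.

Singh S, Alajaji F, Gharesifard B (2020) A finite memory interacting Pólya contagion network and its approximating dynamical systems. arXiv:2010.00463.

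Somalwar A, Lee B, Pappas G, Matni N (2026) Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.

Tran A, Bibaut A, Kallus N (2024) Inferring the long-term causal effects of long-term treatments from short-term experiments. *Proc. ICML*.

## Appendix A. Proofs

Throughout, $n$ is large. The constants $C,c>0$ and $\gamma<1$ do not depend on $n$, $t$ or $T$, and may change from line to line.

### A.1. Proof of Lemma 1

(a) Let $Z(\theta)=\prod_{t\le\ell}(1-\theta+\theta e^{\eta_t})$. Given $\theta$, a treated word $z$ of length at least $\ell$ has probability
$$e^{\sum_t\eta_tz_t}\,Z(\theta)^{-1}\prod_t\theta^{z_t}(1-\theta)^{1-z_t}.$$
The first factor cancels from $\hat p$. Hence $\hat p$ is the prediction rule of the exchangeable sequence with mixing distribution $\pi^*$.

The $n$-dimensional distribution of that sequence is invariant for the chain of windows, which is irreducible and aperiodic. So $\hat m_\infty=\int\theta\,d\pi^*$. The control arm is the case $Z=1$. The inequality is strict because $1/Z$ is strictly decreasing.

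(b) Every slope equals $V/(\Sigma+nV)$. The slopes are nonnegative with sum below one, so the recursion converges to its fixed point. Solving for the fixed point gives the formula. ∎

### A.2. Proof of Theorem 1

We use the following standard facts about smooth uniformly elliptic operators with conormal boundary conditions. The semigroup $e^{u\mathcal A}$ is strongly continuous on $C(\Theta)$. For $u>0$, the function $e^{u\mathcal A}h$ is smooth in $(u,\theta)$ and satisfies the boundary condition. It converges uniformly to $\int h\,d\pi^*$ as $u\to\infty$.

If $F=\nabla\Phi$, then $\mathcal Ag=2(\pi e^\Phi)^{-1}\operatorname{div}(\pi e^\Phi I^{-1}\nabla g)$. This gives the stated form of $\pi^*$.

**Step 1. Posterior estimates.** For a word $w=(z_1,z_2,\dots)$, let $q(w)=\int Q_\theta(w)\,d\pi$. This defines a stationary reference process. Let $\langle\cdot\rangle_w$ and $\operatorname{Cov}_w$ refer to the posterior density proportional to $\pi(\theta)Q_\theta(w)$. Put
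$$\bar\theta(w)=\langle\theta\rangle_w,\qquad M(w)=n\operatorname{Cov}_w(\theta,\theta),\qquad r_\theta(w)=\frac{\nu_\theta(z_{1:\ell})}{Q_\theta(z_{1:\ell})} .$$
The data give $w$ the probability $q(w)\langle r(w)\rangle_w$. For words of length $n$ it follows that
$$q(y\mid w)=\langle P(z_n,y)\rangle_w,\qquad \hat p(y\mid w)-q(y\mid w)=\frac{\operatorname{Cov}_w\big(r(w),P(z_n,y)\big)}{\langle r(w)\rangle_w}.\tag{3}$$
Write $w_t=x_{t:t+n-1}$, $\bar\theta_t=\bar\theta(w_t)$ and $M_t=M(w_t)$.

Call a word *balanced* if every ordered pair of states occurs in it at least $c_1n$ times as consecutive letters. All conditional probabilities of the next letter are bounded below. So for small $c_1$, a window is unbalanced with probability $O(e^{-cn})$, uniformly in $t$, and also under $q$. Every quantity below is bounded by a power of $n$. Unbalanced windows therefore contribute $O(e^{-cn})$ to each expectation, and we omit them.

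On a balanced word, Assumption 3 bounds the Hessian of the log posterior by $-cn\,\mathrm{Id}$. For such a density on a convex set, centered absolute moments of linear functionals are at most those of $N(0,(cn)^{-1}\mathrm{Id})$ (Brascamp and Lieb 1976, Theorem 5.1). Thus $\langle|\theta-\bar\theta|^j\rangle_w=O(n^{-j/2})$. For functions $a,b$ with bounded $C^2$ norms, Taylor expansion at $\bar\theta$ gives
$$\langle a\rangle_w=a(\bar\theta)+O(n^{-1}),\qquad \operatorname{Cov}_w(a,b)=n^{-1}\nabla a^\top M\,\nabla b+O(n^{-3/2}).\tag{4}$$

Let $\tilde P_\theta(y,x)=\rho_\theta(x)P_\theta(x,y)/\rho_\theta(y)$ be the reversed kernel. Appending a letter multiplies the posterior by an entry of $P_\theta$, and prepending one multiplies it by an entry of $\tilde P_\theta$. Either operation changes $\bar\theta$ by $O(n^{-1})$ and $M$ by $O(n^{-1/2})$. By (4),
$$\bar\theta_{t+1}-\bar\theta_t=n^{-1}M_t\big[\nabla\log P(x_{t+n-1},x_{t+n})-\nabla\log\tilde P(x_{t+1},x_t)\big]+O(n^{-3/2}).\tag{5}$$
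Here and below, functions of $\theta$ outside posterior brackets are evaluated at the posterior mean.

**Step 2. Entropy production.** We define three Kullback–Leibler divergences.

- $h_t$ is the divergence of the distribution of $w_t$ from $q$.
- $a_t$ is the expected divergence of $\hat p(\cdot\mid w_t)$ from $q(\cdot\mid w_t)$.
- $b_t$ is the expected divergence of the distribution of $x_t$ given $w_{t+1}$ from the reference backward rule $q^{\leftarrow}(x\mid w)=q(xw)/q(w)$.

Apply the chain rule to $x_{t:t+n}$ in both orders. Since $q$ is stationary,
$$h_t+a_t=h_{t+1}+b_t .$$
We have $h_1\le\log\max r\le C$, and $a_t\le Cn^{-2}$ by (3) and (4). Consequently, for all $t$ and $T'$,
$$h_t\le C(1+t/n^2),\qquad \sum_{t\le T'}b_t\le C(1+T'/n^2).\tag{6}$$

**Step 3. Averaging at both ends of the window.** Put $T_*=\max(T,n^2)$. Call a bounded family $\psi_t$ *negligible* if $T_*^{-1}\sum_{t\le T_*}\mathbb E|\psi_t|\to0$.

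**Lemma 2.** *Let*
$$\psi_t=\psi\big(t/n^2,\bar\theta_t,M_t;\;x_{t:t+\ell},\;x_{t+n-1:t+n}\big),$$
*where $\psi$ is bounded and Lipschitz in its first three arguments. Suppose $\psi(u,\theta,M;\cdot,\cdot)$ has mean zero when its last two arguments are drawn independently from $Q_\theta$. Then:*

*(a) $\sum_{t\le T'}\mathbb E\psi_t=o(T_*)$, uniformly in $T'\le T_*$;*

*(b) $\max_{j\le n}\big|n^{-1}\sum_{i<j}\psi_{t+i}\big|$ is negligible.*

*Proof.* Fix an integer $d$ and put $d'=d+\ell$. Split $x_{t:t+n+d'-1}$ into its first $d'$ letters, a core $\chi$, and its last $d'$ letters. By Step 1, $\bar\theta_{t+j}$ and $M_{t+j}$ differ by $o(1)$ from $\bar\theta(\chi)$ and $M(\chi)$ for all $j\le d'$.

Condition on $w_t$, which consists of the left end and the core. By (3) and (4), the right end is within $o(1)$ in total variation of a $P_{\bar\theta(\chi)}$-chain started at the last letter of $\chi$.

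Now condition on $w_{t+d'}$, which consists of the core and the right end. The sequence $(w_t)$ is Markov, so its time reversal is Markov too. Also $q^{\leftarrow}(x\mid w)=\tilde P_{\bar\theta}(z_1,x)+O(n^{-1})$. By Pinsker's inequality, the left end is within $o(1)+\sum_{j<d'}\sqrt{b_{t+j}}$, in expected total variation, of a $\tilde P_{\bar\theta(\chi)}$-chain started at the first letter of $\chi$. By (6), this error tends to zero on average over $t\le T_*$.

Given the core, the two ends are therefore asymptotically independent chains with these kernels, on average over $t$. Such a pair has bounded density with respect to two independent stationary $Q_{\bar\theta(\chi)}$-chains, which mix at a uniform geometric rate. Hence
$$\limsup_{n\to\infty}\;\frac1{T_*}\sum_{t\le T_*}\mathbb E\Big|\frac1d\sum_{j<d}\psi_{t+j}\Big|\le Cd^{-1/2}.$$
A sum of consecutive $\psi_t$ differs by $O(d)$ from the corresponding sum of block averages. Both claims follow by letting $n\to\infty$ and then $d\to\infty$. ∎

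**Step 4. Windows are homogeneous.** For $w=(z_1,\dots,z_n)$, define
$$\epsilon(w)=n^{-1/2}+\max_{e}\max_{j<n}\Big|\frac1n\sum_{i\le j}\Big(\mathbf 1\{(z_i,z_{i+1})=e\}-Q_{\bar\theta(w)}(e)\Big)\Big|,$$
where $e$ ranges over pairs of states. Write $\epsilon_t=\epsilon(w_t)$.

Both scores in (5) have mean zero under $Q_\theta$. By Lemma 2(b), $\max_{j\le n}|\bar\theta_{t+j}-\bar\theta_t|$ is negligible. Applying Lemma 2(b) again, to $\mathbf 1\{(x_t,x_{t+1})=e\}-Q_{\bar\theta_t}(e)$, shows that $\epsilon_t$ is negligible. Since $\epsilon_t$ is bounded, so is $\epsilon_t^2$.

We also need a bound at a single time. Under $q$, we have $\bar\theta-\theta\to0$ in probability by Step 1, so the law of large numbers gives $\epsilon\to0$ in probability. For any set $\mathcal E$ of words, the entropy inequality states that $\Pr(w_t\in\mathcal E)\le(h_t+\log2)/\log(1/q(\mathcal E))$. Together with (6), this yields
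$$\mathbb E\epsilon_t\to0\quad\text{uniformly over }t\le Cn^2 .\tag{7}$$

**Step 5. A corrected test function.** Let $g$ be smooth, with $v=I^{-1}\nabla g$ tangent to the boundary. Define
$$\Lambda_w(\theta)=\sum_{j<n}\sigma_\theta(z_j,z_{j+1}),\qquad H_w(\theta)=g(\theta)+\frac2{n^2}\sum_{j<n}j\;v(\theta)\cdot\sigma_\theta(z_j,z_{j+1}),$$
and put $G(w)=\langle H_w\rangle_w$. The functions $H_w$ and $\Lambda_w/n$ have uniformly bounded derivatives.

Under $Q_\theta$, the score has mean zero and its derivative has mean $-I$. Summation by parts and the definition of $\epsilon$ give, at $\bar\theta$,
$$G=g+O(\epsilon),\qquad \nabla H_w=\nabla g-Iv+O(\epsilon)=O(\epsilon),\tag{8}$$
$$\Lambda_w/n=O(\epsilon),\qquad \nabla(v\cdot\Lambda_w/n)=-Iv+O(\epsilon).\tag{9}$$
The cancellation in $\nabla H_w$ is the purpose of the linear weights.

Let $w=w_t$, $y=x_{t+n}$ and $w'=w_{t+1}$. Directly from the definition,
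$$H_{w'}-H_w=\frac2{n^2}\big[(n-1)\,v\cdot\sigma(z_n,y)-v\cdot\Lambda_w\big].\tag{10}$$
We split the increment of $G$ into the effects of deleting the oldest letter and inserting the newest:
$$G(w')-G(w)=\underbrace{G(w')-\langle H_{w'}\rangle_{wy}}_{\mathrm{Del}_t}+\underbrace{\langle H_{w'}\rangle_{wy}-G(w)}_{\mathrm{Ins}_t}.$$

*Deletion.* Fix $w'$ and regard $\mathrm{Del}_t$ as a function of the deleted letter. By the tower property, it has mean zero under $q^{\leftarrow}(\cdot\mid w')$. By (4) and (8), it is $O(\epsilon_{t+1}/n)$ for every value of that letter. Pinsker's inequality, the Cauchy–Schwarz inequality and (6) give
$$\sum_{t\le T_*}|\mathbb E\,\mathrm{Del}_t|\le\frac Cn\Big(\sum_{t\le T_*}b_t\Big)^{1/2}\Big(\sum_{t\le T_*}\mathbb E\epsilon_{t+1}^2\Big)^{1/2}=o(T_*/n^2).\tag{11}$$

*Insertion.* First let $y$ follow the reference rule. We have $q(y\mid w)\langle h\rangle_{wy}=\langle P(z_n,y)h\rangle_w$ for any $h$, and $\sum_yP(z_n,y)\sigma(z_n,y)=0$. So (10) gives
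$$\sum_yq(y\mid w)\,\mathrm{Ins}_t=-\frac2{n^2}\langle v\cdot\Lambda_w\rangle_w=\frac2{n^2}\Big\langle\frac{\operatorname{div}(\pi v)}\pi+v\cdot\nabla\log\rho(z_1)\Big\rangle_w .\tag{12}$$
The last equality is the divergence theorem for the field $v\,\pi\,Q_\theta(w)$, which has no flux through the boundary.

Next we account for the difference between $\hat p$ and $q$. By (3), (4) and (8)–(10),
$$\hat p(y\mid w)-q(y\mid w)=n^{-1}P(z_n,y)\,\nabla\log r(w)^\top M\,\sigma(z_n,y)+O(n^{-3/2}),$$
$$\mathrm{Ins}_t=2n^{-1}\,v\cdot\sigma(z_n,y)+O(\epsilon_t/n).$$
Write $I_x=\sum_yP(x,y)\sigma(x,y)\sigma(x,y)^\top$. Combining these estimates with (12),
$$\frac{n^2}2\,\mathbb E[\mathrm{Ins}_t\mid w_t]=\frac{\operatorname{div}(\pi v)}\pi+v\cdot\nabla\log\rho(x_t)+\nabla\log r(w_t)^\top M_t\,I_{x_{t+n-1}}\,v+O(\epsilon_t).$$
Under $Q_\theta$, the means of $\nabla\log\rho$, $\nabla\log r$ and $I_x$ are $0$, $F$ and $I$. By Lemma 2(a), in a sum over $t$ we may replace the two middle terms by $F^\top M_tIv$, at a total cost of $o(T_*)$.

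To remove $M_t$, apply the divergence theorem to $(\theta_i-\bar\theta_i)\,v\,\pi\,Q_\theta(w)$. With (4), this gives
$$0=v_i+n\operatorname{Cov}_w(\theta_i,\,v\cdot\Lambda_w/n)+O(n^{-1}).$$
By (4) and (9), $MIv=v+O(\epsilon)$. This holds even when $\bar\theta$ is close to the boundary.

Adding the insertion and deletion terms, we obtain, uniformly in $T'\le T_*$,
$$\mathbb EG(w_{T'})-\mathbb EG(w_1)=\frac1{n^2}\sum_{t<T'}\mathbb E\,\mathcal Ag(\bar\theta_t)+o(T_*/n^2).\tag{13}$$

**Step 6. Conclusion.** For (i), fix $\eta>0$. Let $g_u=e^{(s+\eta-u)\mathcal A}\bar f$ for $u\le s+\eta/2$, and hold it constant afterward. Repeat Step 5 using $g_{t/n^2}$ at step $t$. The estimates are uniform in $t$, and Lemma 2 allows this dependence.

The map $g\mapsto G$ is linear. By (8), changing $g$ between steps adds $n^{-2}[\partial_ug(\bar\theta_t)+O(\epsilon_{t+1})]$, whose leading term cancels the generator term in (13). Using (7) and (8) at the endpoints, we get
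$$\mathbb Eg_s(\bar\theta_t)-\mathbb Eg_0(\bar\theta_1)\to0\qquad\text{whenever }t\le T\text{ and }t/n^2\to s .$$
The joint distribution of $(\theta,S_{1:n})$ has bounded density $r$ with respect to the reference one. Hence $\bar\theta_1-\theta\to0$ in probability. Letting $\eta\to0$ gives $\mathbb E\bar f(\bar\theta_t)\to\mathbb E\bar f(\theta_s)$.

If $T-n\to\infty$, take $t=T-n-d+1$ with $d$ fixed. As in Lemma 2, the $d$ letters after $w_t$ are asymptotically a $P_{\bar\theta_t}$-chain. Thus $|\hat m_T-\mathbb E\bar f(\bar\theta_t)|\le C\gamma^d+o(1)$, and we let $d\to\infty$. If $T-n$ stays bounded, the same comparison at $t=1$ gives $\hat m_T-m_T\to0$. Passing to subsequences proves (i).

For (ii), take $g=\int_\eta^{1/\eta}e^{u\mathcal A}\bar f\,du$, so that $\mathcal Ag=e^{\mathcal A/\eta}\bar f-e^{\eta\mathcal A}\bar f$. Since $G$ is bounded, dividing (13) by $T/n^2$ shows that $T^{-1}\sum_{t\le T}\mathbb E\mathcal Ag(\bar\theta_t)\to0$. Letting $\eta\to0$ gives
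$$\frac1T\sum_{t\le T}\mathbb E\bar f(\bar\theta_t)\to\int\bar f\,d\pi^* .$$
Lemma 2(a), applied to $f(x_t)-\bar f(\bar\theta_t)$, gives the first claim.

For each $n$, the chain of windows is irreducible and aperiodic, so $\hat m_\infty$ exists. Choose $T\ge n^3$ so large that the time average is within $1/n$ of $\hat m_\infty$. The second claim follows. ∎

### A.3. Proof of Theorem 2

**Step 1. The regression slopes.** Let $L$ and $\delta$ stack $L_t$ and $\delta_t$ for $t\le n$, and let $\mathbf L_\infty$ stack $n$ copies of $L_\infty$. Let $K_{[n]}$ and $\Gamma_{[n]}$ be the $n\times n$ block sections of $(K_{jt})$ and $(\Gamma_{j-t})$. Both are at least $c\,\mathrm{Id}$, because $\Gamma_{[n]}$ is a limit of shifted sections of $K$. In particular $\Sigma\succ0$. Put
$$\Psi=L^\top K_{[n]}^{-1},\quad J=V^{-1}+\Psi L,\quad \kappa=(K_{n+1,1},\dots,K_{n+1,n})K_{[n]}^{-1},\quad R=L_{n+1}-\kappa L .$$
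The Woodbury identity gives
$$\phi=\kappa+RJ^{-1}\Psi.\tag{14}$$
A star denotes the same objects for the stationary model with loadings $L_\infty$ and noise covariance $\Gamma$.

The inverses of $K_{[n]}$, $\Gamma_{[n]}$ and $K$ have blocks of size $O(\gamma^{|j-t|})$, uniformly in $n$ (cf. Jaffard 1990). Indeed, conjugating a section by $\operatorname{diag}(e^{\pm aj})$ changes it by $O(a)$ in operator norm, so for small $a$ the conjugated inverse stays bounded. The bound for $K$ follows by taking limits.

The identity $K_{[n]}^{-1}-\Gamma_{[n]}^{-1}=K_{[n]}^{-1}(\Gamma_{[n]}-K_{[n]})\Gamma_{[n]}^{-1}$ shows that this difference has blocks of size $O(\gamma^{\max(j,t)})$. Also $\sum_{j\le n}\Gamma_{j-t}=\Sigma+O(\beta^t+\beta^{n-t})$. Writing $\|\cdot\|_1$ for the sum of block norms, we obtain
$$\Psi_j^*=L_\infty^\top\Sigma^{-1}+O(\gamma^j+\gamma^{n-j}),\qquad \Psi_j-\Psi_j^*=O(\gamma^j),$$
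$$\kappa_j=O(\gamma^{n-j}),\qquad \|\kappa-\kappa^*\|_1+|R-R^*|=O(\gamma^n).$$
It follows that $J$ and $J^*$ both equal $n\mathcal I+O(1)$.

The sequence $K^{-1}(\delta_t)_{t\ge1}$ decays geometrically, so its first $n$ blocks differ from $K_{[n]}^{-1}\delta$ by $O(\gamma^n)$. Hence $\Psi\delta=A+O(\gamma^n)$, and likewise $\Psi(L-\mathbf L_\infty)=B+O(\gamma^n)$. Substituting into (14) gives
$$\phi_j=O(\gamma^{n-j}+n^{-1}),\qquad\|\phi-\phi^*\|_1=O(n^{-1}),\tag{15}$$
together with
$$\begin{aligned}
\phi\delta&=n^{-1}R\,\mathcal I^{-1}A+O(n^{-2}),\\
L_\infty-\phi\mathbf L_\infty&=n^{-1}R\,\mathcal I^{-1}(V^{-1}+B)+O(n^{-2}),\\
\textstyle\sum_j(n+1-j)\phi_jL_\infty&=\tfrac n2R+O(1).
\end{aligned}\tag{16}$$
For the middle line, the left side equals $RJ^{-1}(J-\Psi\mathbf L_\infty)+O(\gamma^n)$.

**Step 2. An approximate solution.** Put $\tilde m_t=m_t+L_\infty u(t/n^2)$, and define its residual
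$$\zeta_t=\tilde m_{t+n+1}-m_{n+1}-\sum_j\phi_j(\tilde m_{t+j}-m_j).$$
Expand $u$ to first order around $(t+n+1)/n^2$. The remainder is $O(n^{-2})$ across the window. By (15), the terms $\delta_{t+j}$, $\delta_{t+n+1}$ and $\delta_{n+1}$ contribute $O(\beta^t/n+\gamma^n)$. By (16),
$$\zeta_t=n^{-1}R\Big[\mathcal I^{-1}\big(A+(V^{-1}+B)u\big)+\tfrac12\dot u\Big]+O(n^{-2}+\beta^t/n).$$
The bracket vanishes by (2). Hence $\sum_{t\le s_0n^2}|\zeta_t|^2=O(n^{-2})$.

**Step 3. Stability.** Let $C_n$ be the covariance of $n$ consecutive values of the stationary model, and put $\|z\|_*^2=z^\top C_n^{-1}z$. The diagonal blocks of $C_n$ are bounded and $C_n\succeq c\,\mathrm{Id}$. Therefore
$$c\max_j|z_j|^2\le\|z\|_*^2\le C\sum_j|z_j|^2 .$$
Factor $C_{n+1}$ by Schur complements in both orders. By stationarity,
$$\|z_{2:n+1}\|_*^2\le z^\top C_{n+1}^{-1}z\le\|z_{1:n}\|_*^2+C\,|z_{n+1}-\phi^*z_{1:n}|^2 .\tag{17}$$

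Let $e_t=\hat m_t-\tilde m_t$ and $\mathbf e_t=(e_{t+1},\dots,e_{t+n})$. Then
$$e_{t+n+1}-\phi^*\mathbf e_t=(\phi-\phi^*)\mathbf e_t-\zeta_t .$$
By (15) and (17),
$$\|\mathbf e_{t+1}\|_*^2\le(1+Cn^{-2})\|\mathbf e_t\|_*^2+C|\zeta_t|^2 .$$
Since $u(0)=0$, we have $e_j=O(1/n)$ for $j\le n$, so $\|\mathbf e_0\|_*^2=O(1/n)$. Iterating for $s_0n^2$ steps gives $\|\mathbf e_t\|_*^2=O(1/n)$ throughout, which proves the theorem. ∎

### A.4. Remaining Proofs

*Assumptions 1–2 imply Assumption 4.* Write the stationary mean of type $\theta$ as $m_\infty+L_\infty U$, with $L_\infty$ of full column rank and $U$ centered with covariance $V\succ0$. Set $L_t=\operatorname{Cov}(S_t,U)V^{-1}$. The three decay bounds follow from uniform geometric mixing.

For the lower bound on $K$, condition on $\theta$ and on all states outside one residue class of times modulo $\ell+1$. The remaining states are then independent. Their probabilities are bounded below on an affinely spanning set, so each has covariance at least $c\,\mathrm{Id}$. Averaging over the residue classes gives $K\succeq c\,\mathrm{Id}$. ∎

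*Proof of Corollary 1.* Put $g_u=e^{u\mathcal A}\bar f$. Integration by parts gives
$$\mathbb E\bar f(\theta_s)-\int\bar f\,d\pi=2\int_0^s\!\!\int F\,I^{-1}g_u'\,d\pi\,du .$$
The derivative $g_u'$ solves a linear parabolic equation with zero boundary values and nonnegative, nonzero initial data. By the strong maximum principle it is positive in the interior. This proves (a) for finite $s$. In the steady state, $\pi^*$ is a monotone, nonconstant tilt of $\pi$, which gives the same sign.

For (b), the solution of (2) is
$$u(s)=-2\,\mathcal I^{-1}A\int_0^se^{-2\mathcal I^{-1}(V^{-1}+B)a}\,da .\qquad∎$$

*Proof of Corollary 2.* For $b\ge\ell$, the shifted process satisfies Assumption 2 with $\ell=1$. Its initial distribution differs from $\rho_\theta$ by $O(\gamma^b)$ in $C^1(\Theta)$, so $\|F\|_\infty=O(\gamma^b)$.

Let $\mathcal A_0$ be the generator with $F=0$, which preserves $\pi$. By Duhamel's formula, the limiting bias is at most
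$$C\|F\|_\infty\int_0^\infty\|\nabla e^{u\mathcal A_0}\bar f\|_\infty\,du .$$
The integral is finite by the standard gradient bound $Cu^{-1/2}e^{-cu}$. Letting $s\to\infty$ covers the steady state.

For the linear estimator, the shift leaves $V$ and $\mathcal I$ unchanged and makes $A$ and $B$ of order $\gamma^b$. The matrix $\mathcal I^{-1}V^{-1}$ has positive eigenvalues. So (2) is uniformly exponentially stable for large $b$, and $\sup_s|u(s)|=O(\gamma^b)$. ∎
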